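\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb R^{N\times N}_s}
\newcommand{\E}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\uP}{\underline P}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sc The range of the surface energy for an optimal design problem in $BD(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask to what extent the recession functions of two materials with linear growth determine the surface term in the relaxation of their perimeter-penalised energy. We show that the compatible values form an interval, whose upper end is the known cell formula, and we identify its lower end. This holds for all recession functions in the plane, and for differentiable ones in every dimension. For multiples of the Euclidean norm the interval is a point, which we compute and which requires zigzag layers. For multiples of the nuclear norm the cell formula can fail by any factor below the contrast. In dimension at least three, even the upper and lower recession functions together do not determine the surface energy.
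\end{abstract}

\section{Introduction}

Suppose that a body $\Omega\subset\R^N$, $N\ge2$, is to be made of two materials, whose arrangement is described by a function $\chi:\Omega\to\{0,1\}$. If the materials can yield, their energy densities $W_0,W_1$ grow linearly in the symmetrised gradient $\E u$ of the displacement. Charging interfaces by their area, one arrives at
\begin{equation}\label{F}
F(\chi,u;\Omega):=\int_\Omega W_{\chi(x)}(\E u(x))\,dx+|D\chi|(\Omega).
\end{equation}
We call a density $W:\Sym\to\R$ \emph{admissible} if it is continuous and
\begin{equation}\label{growth}
\alpha|\xi|\le W(\xi)\le\beta(1+|\xi|)\quad\text{for some }\alpha,\beta>0.
\end{equation}
Displacements of bounded energy may then develop jumps, and \eqref{F} has to be relaxed in $BV(\Omega;\{0,1\})\times BD(\Omega)$. The cost of a jump depends on the behaviour of the densities at large strains. This is recorded by the upper and lower recession functions
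\[
V^\infty(\xi):=\limsup_{t\to+\infty}\frac{V(t\xi)}t,\qquad V_\infty(\xi):=\liminf_{t\to+\infty}\frac{V(t\xi)}t
\]
of the symmetric quasiconvex envelopes $V=SQW_q$, $q=0,1$.

For a single material the picture is complete. A jump of amplitude $z$ across a surface with normal $\nu$ costs $(SQW)^\infty(z\odot\nu)$; see Barroso, Fonseca \& Toader \cite{BFT} and, for the whole of $BD(\Omega)$, Caroccia, Focardi \& Van Goethem \cite{CFVG}. Nothing beyond \eqref{growth} is needed. The two recession functions of a quasiconvex function may differ, as M\"uller showed \cite{M}, but this does no harm, because they agree on the cone
\[
\Lambda:=\{v\odot w:v,w\in\R^N\}.
\]

The two-phase problem was treated by Carita \& Zappale \cite{CZ} in $BV$ and by Barroso, Matias \& Zappale \cite{BMZ} in $BD$. Let $\mathcal F$ be the $L^1$ relaxation of \eqref{F}, starting from $W^{1,1}$ displacements. The surface density of $\mathcal F$ obtained in \cite{BMZ} is
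\begin{equation}\label{g}
g(a,b,z,\nu):=\limsup_{\e\to0^+}\frac{m(\chi_{a,b,\nu},u_{z,\nu};\e Q_\nu)}{\e^{N-1}}.
\end{equation}
Here $(\chi_{a,b,\nu},u_{z,\nu})$ equals $(a,z)$ where $x\cdot\nu>0$ and $(b,0)$ where $x\cdot\nu<0$, and $m(\chi,u;U)$ is the infimum of $\mathcal F(\cdot,\cdot;U)$ over the pairs with the same traces on $\partial U$ as $(\chi,u)$. We have used translation invariance to drop two of the variables in \cite{BMZ}.

For a pair $H=(H_0,H_1)$ of continuous, non-negative, positively one-homogeneous functions, consider the periodic cell problem
\begin{equation}\label{K}
K[H](a,b,z,\nu):=\inf\Big\{\int_{T_\nu}H_\chi(\E u)\,dx+|D\chi|(T_\nu):(\chi,u)\in\mathcal A(a,b,z,\nu)\Big\},
\end{equation}
with the notation of Subsection~\ref{cell}. It is proved in \cite{BMZ} that
\begin{equation}\label{gK}
g=K[(SQW_0)^\infty,(SQW_1)^\infty]
\end{equation}
under the further hypothesis, of the type used by Fonseca \& M\"uller \cite{FM}, that
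\begin{equation}\label{rate}
|W_q^\infty(\xi)-W_q(\xi)|\le C(1+|\xi|^{1-\gamma})\quad\text{for some }\gamma\in(0,1].
\end{equation}
The one-phase theory suggests that \eqref{rate} is only technical. Our question is the following.
\begin{quote}
\emph{Do the recession functions $(SQW_0)^\infty$ and $(SQW_1)^\infty$ determine $g$? If not, which surface energies are compatible with them?}
\end{quote}

Let $\cP$ be the class of admissible densities which are symmetric quasiconvex and positively one-homogeneous. These are exactly the functions $(SQW)^\infty$ with $W$ admissible. For $P=(P_0,P_1)\in\cP^2$ set
\[
\cG_P(a,b,z,\nu):=\big\{g(a,b,z,\nu):\ W_q\text{ admissible},\ (SQW_q)^\infty=P_q,\ q=0,1\big\}.
\]
For $H,P\in\cP$ we write $H\preceq P$ if $H\le P$ everywhere and $H=P$ on $\Lambda$. We call $P\in\cP$ \emph{regular} if it is differentiable at the points of a dense subset of $\Lambda$, and we then put
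\begin{equation}\label{under}
\uP(\xi):=\max\Big\{0,\ \sup\{DP(A):\xi\ \mid\ A\in\Lambda,\ P\text{ is differentiable at }A\}\Big\}.
\end{equation}
If $N=2$, then $\Lambda=\{\det\le0\}$ is the closure of its interior, so every $P\in\cP$ is regular by Rademacher's theorem. Our main result is the following. It makes no convexity assumption.

\begin{theorem}\label{main}
Let $P=(P_0,P_1)\in\cP^2$.
\begin{itemize}
\item[i)] If $H_q\preceq P_q$, $q=0,1$, then there are admissible densities with $H_q\le W_q\le P_q$ such that
\[
(SQW_q)^\infty=P_q,\qquad (SQW_q)_\infty=H_q,\qquad g=K[H_0,H_1].
\]
\item[ii)] If $P_0$ and $P_1$ are regular then, for every $(a,b,z,\nu)$, the set $\cG_P$ is an interval and
\[
\inf\cG_P=K[\uP_0,\uP_1],\qquad \max\cG_P=K[P_0,P_1].
\]
The infimum is attained if $\uP_0$ and $\uP_1$ vanish only at the origin.
\end{itemize}
\end{theorem}

We solve these cell problems for two isotropic models, with opposite outcomes. Let $|\xi|$ be the Euclidean norm of $\xi$, and let $|\xi|_*$ be its nuclear norm, the sum of the moduli of its eigenvalues. The latter is the dissipation associated with Rankine's yield criterion.

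\begin{theorem}\label{iso}
Let $N\ge2$, $c_0>c_1>0$, $z\ne0$ and $\nu\in S^{N-1}$.
\begin{itemize}
\item[i)] For all admissible densities with $(SQW_q)^\infty=c_q|\cdot|$ we have
\begin{equation}\label{zig}
g(0,0,z,\nu)=\min_{n\in\R^N}\big\{c_0|z\odot(\nu-n)|+c_1|z\odot n|+2|n|\big\},
\end{equation}
and $g(a,b,z,\nu)=c_1|z\odot\nu|+|a-b|$ if $(a,b)\ne(0,0)$.
\item[ii)] If $P_q=c_q|\cdot|_*$, then $K[P](0,0,z,\nu)=\min\{c_0|z|,c_1|z|+2\}$, and
\[
\big(c_1|z|,\ \min\{c_0|z|,c_1|z|+2\}\big]\subset\cG_P(0,0,z,\nu).
\]
Each of these values is realised by proportional densities $W_q=c_qW$. If $N=2$, then $\inf\cG_P(0,0,z,\nu)=c_1|z|$.
\end{itemize}
\end{theorem}

Thus \eqref{gK} is false under \eqref{growth} alone, in every dimension, even for ordered phases $W_0\ge W_1$. In \eqref{zig}, the choices $n=0$ and $n=\nu$ correspond to a flat layer of the strong and of the weak material. For $2<(c_0-c_1)|z|<2\sqrt2$ and suitable $\nu$, both lose to a zigzag in which inclined platelets of the weak material alternate with bands of the strong one (Remark~\ref{flat}).

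In view of Theorem~\ref{main}~$i)$ one might hope to repair \eqref{gK} by using lower recession functions. This also fails, because it matters whether the two materials soften at the same levels of strain.

\begin{theorem}\label{step}
Let $N\ge3$ and $\eta>0$. There are admissible pairs $(W_0,W_1)$ and $(W_0,\widetilde W_1)$ with
\[
(SQW_1)^\infty=(SQ\widetilde W_1)^\infty,\qquad (SQW_1)_\infty=(SQ\widetilde W_1)_\infty,
\]
whose surface densities satisfy $\widetilde g(0,0,z,\nu)<\eta\,g(0,0,z,\nu)$ for some $z$ and $\nu$.
\end{theorem}

We do not know whether Theorem~\ref{step} holds for $N=2$, nor do we identify $\inf\cG_P$ for non-regular $P$ when $N\ge3$.

The main difficulty lies in Theorem~\ref{main}~$i)$. It is easy to write down a density which alternates between $P$ and $H$ as the strain grows. One must show that its envelope still returns to $P$, that is, that no microstructure profits from the cheaper density available at much larger strains. This is Proposition~\ref{stab}. It is close in spirit to Bouchitt\'e's vanishing mass conjecture, according to which concentrations are superpositions of ones with barycentre in the wave cone. Gennaioli \& Rindler \cite{GR} proved that conjecture for first-order constraints; see also Arroyo-Rabasa \& Aussedat \cite{AA}. Here the constraint is of second order, and concentrations coexist with oscillations measured by a non-convex density. We give a direct proof, based on the theorems of Rindler \cite{R} and De Philippis \& Rindler \cite{DPR} and on a weak-type estimate, whose use in this context goes back to \cite{M}.

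The bound by $\uP$ adapts an argument of Kirchheim \& Kristensen \cite{KK}. The lower bounds in Theorem~\ref{iso} use linear vector fields truncated along an orthonormal frame. This device is taken from Friedrich, Perugini \& Solombrino \cite{FPS}; see also Dal Maso, Orlando \& Toader \cite{DOT} for a related truncation of $|z\odot\nu|$. Here we need two such fields, generated by matrices which do not commute.

The paper is arranged as follows. Section~\ref{prelim} collects notation and quoted results. In Section~\ref{aux} we compare $g$ with cell problems and construct densities with prescribed behaviour at infinity. The three theorems are proved in Section~\ref{proofs}. There we also determine which convex, regular recession functions make \eqref{gK} valid against every convex second phase (Proposition~\ref{safe}).

\section{Preliminaries}\label{prelim}

We use the following notation:
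\begin{itemize}
\item $v\odot w:=\frac12(v\otimes w+w\otimes v)$, and $\sigma:\xi$ is the scalar product in $\Sym$;
\item $Q$ is the unit cube and $B_r$ the ball of radius $r$, both open and centred at $0$;
\item $Q_\nu$ is the unit cube centred at $0$ with edges along an orthonormal basis $\nu_1,\dots,\nu_{N-1},\nu$;
\item $|U|$ is the Lebesgue measure of $U$, and $Eu=\E u\,dx+E^su$ for $u\in BD$;
\item $C$ is a positive constant whose value may vary.
\end{itemize}
Apart from $N-2$ zeros, the eigenvalues of $v\odot w$ are $\frac12(v\cdot w\pm|v||w|)$. Hence
\begin{equation}\label{norms}
|v\odot w|^2=\tfrac12\big(|v|^2|w|^2+(v\cdot w)^2\big),\qquad|v\odot w|_*=|v||w|.
\end{equation}
The cone $\Lambda$ spans $\Sym$ and consists of the matrices
\begin{equation}\label{spec}
\lambda_+\eta_+\otimes\eta_+-\lambda_-\eta_-\otimes\eta_-,\qquad\lambda_\pm\ge0,\quad\eta_+,\eta_-\text{ orthonormal}.
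\end{equation}

\subsection{Symmetric Quasiconvexity}

For admissible $W$, the function
\[
SQW(\xi)=\inf\Big\{\int_QW(\xi+\E\varphi)\,dx:\varphi\in C_c^\infty(Q;\R^N)\Big\}
\]
is the largest symmetric quasiconvex function below $W$, and $Q$ may be replaced by $Q_\nu$. A symmetric quasiconvex function $V$ of linear growth satisfies $\int_UV(\xi+\E\varphi)\,dx\ge|U|V(\xi)$ for every bounded open $U$ and $\varphi\in C^\infty_c(U;\R^N)$. The same holds on cubes for periodic $\varphi\in W^{1,1}$. Moreover, $V$ is Lipschitz and \emph{$\Lambda$-convex}, that is, convex along lines with direction in $\Lambda$. We refer to \cite{BFT,BMZ,R} for these facts.

\begin{theorem}[\cite{KK}]\label{thKK}
Let $G:\Sym\to\R$ be $\Lambda$-convex and positively one-homogeneous. For every $A\in\Lambda$ there is a linear function $L\le G$ with $L(A)=G(A)$.
\end{theorem}

\subsection{Symmetrised Gradients}

\begin{theorem}\label{lsc}
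Let $u_k\in W^{1,1}(B_1;\R^N)$ be bounded in $BD(B_1)$ and converge to $u$ in $L^1$.
\begin{itemize}
\item[i)] {\rm(\cite{R})} Let $V$ be symmetric quasiconvex, of linear growth and with $V_\infty=V^\infty$. Then, for $0\le\phi\in C_c(B_1)$,
\[
\liminf_{k\to\infty}\int\phi V(\E u_k)\,dx\ge\int\phi V(\E u)\,dx+\int\phi\,V^\infty\Big(\frac{dE^su}{d|E^su|}\Big)\,d|E^su|.
\]
\item[ii)] {\rm(\cite{DPR})} The polar $\frac{dE^su}{d|E^su|}$ belongs to $\Lambda$ at $|E^su|$-almost every point.
\end{itemize}
\end{theorem}

\begin{lemma}\label{weak}
Let $\xi\in\Sym\setminus\Lambda$, and let $\pi$ be the orthogonal projection onto $\xi^\perp$. If $\varphi_k\in C_c^\infty(\R^N;\R^N)$ and $\pi\E\varphi_k\to0$ in $L^1$, then $\E\varphi_k\to0$ in measure.
\end{lemma}
\begin{proof}
For $w\neq0$ the map $v\mapsto\pi(v\odot w)$ is injective, because $\R\xi\cap\Lambda=\{0\}$. Hence $\E\varphi$ is obtained from $\pi\E\varphi$ by a Fourier multiplier which is zero-homogeneous and smooth off the origin. Such multipliers are of weak type $(1,1)$, see \cite{S}.
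\end{proof}

\subsection{The Cell Problem}\label{cell}

Let $T_\nu$ be the cube $Q_\nu$ with its opposite lateral faces identified. Functions on $T_\nu$ are thus $1$-periodic in the directions $\nu_1,\dots,\nu_{N-1}$, and an interface lying on a lateral face is counted in \eqref{K}. The class $\mathcal A(a,b,z,\nu)$ consists of the pairs $(\chi,u)\in BV(T_\nu;\{0,1\})\times W^{1,1}(T_\nu;\R^N)$ with traces $(a,z)$ on $\{x\cdot\nu=\frac12\}$ and $(b,0)$ on $\{x\cdot\nu=-\frac12\}$. For such pairs
\begin{equation}\label{mean}
\int_{T_\nu}\E u\,dx=z\odot\nu,\qquad|D\chi|(T_\nu)\ge|a-b|.
\end{equation}

From \cite{BMZ} we use only the next two facts, neither of which requires \eqref{rate}.

\begin{proposition}[{\cite[Proposition 3.10 and Lemma 4.10]{BMZ}}]\label{quoted}
Let $W_0,W_1$ be admissible.
\begin{itemize}
\item[i)] $\mathcal F$ is unchanged when each $W_q$ is replaced by $SQW_q$.
\item[ii)] For a Lipschitz open set $U$, $m(\chi,u;U)$ is the infimum of $F(\chi',u';U)$ over the pairs in $BV(U;\{0,1\})\times W^{1,1}(U;\R^N)$ with the same traces on $\partial U$ as $(\chi,u)$.
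\end{itemize}
\end{proposition}

\section{Auxiliary Results}\label{aux}

We begin by comparing $g$ with cell problems.

\begin{lemma}\label{comp}
Let $W_0,W_1$ be admissible, and let $H_0,H_1$ be continuous, non-negative and positively one-homogeneous.
\begin{itemize}
\item[i)] If $(SQW_q)_\infty\ge H_q$ for $q=0,1$, then $g\ge K[H]$.
\item[ii)] $g(a,b,z,\nu)\ge(SQ\min\{W_0,W_1\})^\infty(z\odot\nu)$.
\item[iii)] If there is a sequence $t_k\to+\infty$ such that $\limsup_kSQW_q(t_k\xi)/t_k\le H_q(\xi)$ for all $\xi$ and for $q=0,1$, then $g\le K[H]$.
\end{itemize}
\end{lemma}
\begin{proof}
After a dilation, a competitor in Proposition~\ref{quoted}~$ii)$ for the numerator of \eqref{g} becomes a pair $(\chi,u)\in\mathcal A(a,b,z,\nu)$, since its traces on opposite lateral faces agree. Its energy divided by $\e^{N-1}$ is
\[
I=\int_{T_\nu}\e W_\chi(\E u/\e)\,dx+|D\chi|(T_\nu).
\]

$i)$ Fix $\eta>0$. The functions $SQW_q(t\,\cdot)/t$ are equi-Lipschitz, so $W_q\ge SQW_q\ge H_q-\eta\alpha|\cdot|-C_\eta$. By \eqref{growth}, $(1+\eta)W_q\ge H_q-C_\eta$, and so $(1+\eta)I\ge K[H]-C_\eta\e$. Let $\e\to0$ and then $\eta\to0$.

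$ii)$ Let $V:=SQ\min\{W_0,W_1\}$. The function $u-(x\cdot\nu+\frac12)z$ is $Q_\nu$-periodic, so $I\ge\e V(z\odot\nu/\e)$. Let $\e\to0$.

$iii)$ Extend $(\chi,u)\in\mathcal A(a,b,z,\nu)$ by periodicity, and by constants for $|x\cdot\nu|>\frac12$. The pairs $(\chi,u)(t_k\,\cdot)$ converge to $(\chi_{a,b,\nu},u_{z,\nu})$ in $L^1(\e Q_\nu)$, and $(1+o(1))(\e t_k)^{N-1}$ of their period cells meet $\e Q_\nu$. By Proposition~\ref{quoted}~$i)$,
\[
\mathcal F(\chi_{a,b,\nu},u_{z,\nu};\e Q_\nu)\le\beta\e^N+\e^{N-1}\Big(\limsup_{k\to\infty}\int_{T_\nu}\frac{SQW_\chi(t_k\E u)}{t_k}\,dx+|D\chi|(T_\nu)\Big).
\]
The integrands are dominated by $\beta(1+|\E u|)$. The claim follows from Fatou's lemma and $m\le\mathcal F$.
\end{proof}

\begin{remark}\label{basis}
In particular, \eqref{gK} holds whenever $(SQW_q)_\infty=(SQW_q)^\infty$ for $q=0,1$, with no rate of convergence. Note also that the proof of $iii)$ allows the lattice defining $T_\nu$ to be rotated about $\nu$ relative to the cube in \eqref{g}. If the $H_q$ are symmetric quasiconvex, we may apply $i)$ and $iii)$ to $H_q+s|\cdot|$ and let $s\to0$. This shows that $K[H]$ does not depend on the choice of $\nu_1,\dots,\nu_{N-1}$.
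\end{remark}

\begin{lemma}\label{Kprop}
\begin{itemize}
\item[i)] Let $0\le H_q\le P_q$ be continuous and positively one-homogeneous. Then $s\mapsto K[(1-s)H+sP](a,b,z,\nu)$ is continuous and non-decreasing on $[0,1]$.
\item[ii)] If $H_0,H_1\in\cP$, then
\[
\limsup_{t\to+\infty}\frac1tK[H](a,b,tz,\nu)\le SQ\min\{H_0,H_1\}(z\odot\nu).
\]
\end{itemize}
\end{lemma}
\begin{proof}
$i)$ Call this function $\kappa$. It is non-decreasing. As an infimum of affine functions it is upper semicontinuous, hence continuous at $0$. For $0<s<s'$ we have $(1-s')H+s'P\le\frac{s'}s((1-s)H+sP)$, so $\kappa(s)\le\kappa(s')\le\frac{s'}s\kappa(s)$.

$ii)$ Let $u=(x\cdot\nu+\frac12)z+\varphi$ with $\varphi\in C_c^\infty(Q_\nu;\R^N)$, and let $\chi\in BV(T_\nu;\{0,1\})$ have traces $a$ and $b$. Testing with $(\chi,tu)$ bounds the left-hand side by $\int H_\chi(\E u)\,dx$. Now let $\chi$ tend in $L^1$ to the characteristic function of $\{H_1(\E u)<H_0(\E u)\}$, and take the infimum over $\varphi$.
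\end{proof}

We next show that the lower recession function cannot fall below $\uP$. The following lemma is a variant of the argument in \cite{KK}.

\begin{lemma}\label{tangent}
Let $P$ be positively one-homogeneous and differentiable at $A\in\Lambda$. Let $h\le P$ be Lipschitz and $\Lambda$-convex, with $h(sA)=sP(A)$ for all $s\ge0$. Then $h(\xi)\ge DP(A):\xi$ for all $\xi$.
\end{lemma}
\begin{proof}
The function $s\mapsto h(\xi+sA)-h(sA)$ is convex and bounded on $[0,+\infty)$. It therefore decreases to a limit $h_A(\xi)\le h(\xi)$. The function $h_A$ is $\Lambda$-convex, $h_A(0)=0$, and
\[
h_A(\xi)\le\lim_{s\to+\infty}s\big(P(A+\xi/s)-P(A)\big)=DP(A):\xi.
\]
Along each line with direction in $\Lambda$, the function $h_A(\xi)-DP(A):\xi$ is convex and bounded above, hence constant. Since $\Lambda$ spans $\Sym$, it vanishes identically.
\end{proof}

\begin{proposition}\label{lower}
Let $P\in\cP$ be regular. Then $\uP$ is convex, $0\le\uP\le P$, and $\uP=P$ on $\Lambda$. If $W$ is admissible and $(SQW)^\infty=P$, then $(SQW)_\infty\ge\uP$.
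\end{proposition}
\begin{proof}
Let $V=SQW$ and fix $\xi$. By the Arzel\`a--Ascoli theorem there are $t_k\to+\infty$ such that $V(t_k\,\cdot)/t_k$ converges locally uniformly to a function $h$ with $h(\xi)=V_\infty(\xi)$. This $h$ is Lipschitz and $\Lambda$-convex, and $0\le h\le P$. For $A\in\Lambda$ the function $t\mapsto V(tA)$ is convex, so $V(tA)/t$ converges and $h(A)=P(A)$. Lemma~\ref{tangent} gives $V_\infty(\xi)\ge\uP(\xi)$.

The choice $W=P$ gives $\uP\le P$. By Euler's identity, $\uP\ge P$ at the points of $\Lambda$ where $P$ is differentiable. Since $\uP$ is convex and finite, it is continuous, and the inequality extends to $\Lambda$.
\end{proof}

We turn to the construction of densities. In the next three statements $H\preceq P$ are fixed elements of $\cP$, with $\alpha|\cdot|\le H\le P\le\beta|\cdot|$. For $R>0$ put
\[
f_R:=\min\{P,H+R\},\qquad V_R:=SQf_R,\qquad V_*:=\sup_{R>0}V_R.
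\]
Then $V_R$ increases with $R$, and $H\le V_R\le H+R$, so both recession functions of $V_R$ equal $H$. Moreover
\begin{equation}\label{scale}
f_R(t\xi)=tf_{R/t}(\xi)\quad\text{for }t>0,\qquad f_R(\xi)=P(\xi)\quad\text{if }\beta|\xi|\le R.
\end{equation}
The first identity passes to $V_R$. Hence $V_*\in\cP$ and $H\le V_*\le P$. Let
\begin{equation}\label{theta}
\theta:=\min_{|\xi|=1}\frac{V_*(\xi)}{P(\xi)}\in(0,1].
\end{equation}
We shall prove that $\theta=1$. The first step is a replacement lemma on one ball.

\begin{lemma}\label{local}
For all $M,\eta>0$ there is $R_0$ with the following property. Let $R\ge R_0$, let $u\in C^\infty(\overline B_1;\R^N)$ satisfy $\int_{B_1}|\E u|\,dx\le M$, and let $\phi:B_1\to[0,1]$ be $M$-Lipschitz and vanish outside $B_{1/2}$. Then there is $v\in C^\infty(\R^N;\R^N)$ such that
\begin{align}
\int_{B_{1/2}}|v-u|\,dx&\le\eta,\label{l1}\\
\theta\int\phi P(\E v)\,dx&\le\int\phi f_R(\E u)\,dx+\eta,\label{l2}\\
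\int\phi(1-\phi)|\E v|\,dx&\le\int\phi(1-\phi)|\E u|\,dx+\eta.\label{l3}
\end{align}
\end{lemma}
\begin{proof}
Otherwise there are $R_k\to+\infty$, $u_k$ and $\phi_k$ for which no such $v$ exists. This remains so if a rigid motion is subtracted from $u_k$. By the Poincar\'e inequality and compactness in $BD$ \cite{T}, we may therefore assume that $u_k\to u\in BD(B_1)$ in $L^1$. We may also assume that $\phi_k\to\phi$ uniformly.

For fixed $R$ we have $f_{R_k}\ge V_R$ when $k$ is large. Theorem~\ref{lsc} and the equality $H=P$ on $\Lambda$ give
\[
\liminf_{k\to\infty}\int\phi_kf_{R_k}(\E u_k)\,dx\ge\int\phi V_R(\E u)\,dx+\int\phi\,P\Big(\frac{dE^su}{d|E^su|}\Big)\,d|E^su|.
\]
Letting $R\to+\infty$ and using \eqref{theta}, we obtain
\[
\liminf_{k\to\infty}\int\phi_kf_{R_k}(\E u_k)\,dx\ge\theta\int\phi\,P\Big(\frac{dEu}{d|Eu|}\Big)\,d|Eu|.
\]
By lower semicontinuity of the total variation, also
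\[
\liminf_{k\to\infty}\int\phi_k(1-\phi_k)|\E u_k|\,dx\ge\int\phi(1-\phi)\,d|Eu|.
\]
Let $v_\delta$ be standard mollifications of $u$, extended by zero. Then $v_\delta\to u$ in $L^1$, and $Ev_\delta\to Eu$ strictly on $B_r$ for almost every $r\in(\frac12,1)$. By Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP}, the right-hand sides of the last two displays are the limits of $\theta\int\phi P(\E v_\delta)\,dx$ and of $\int\phi(1-\phi)|\E v_\delta|\,dx$. So, for a fixed small $\delta$, the function $v_\delta$ satisfies \eqref{l1}--\eqref{l3} for all large $k$. This is a contradiction.
\end{proof}

We now carry out this replacement wherever the strain is large. Since $P$ need not be convex, we use a partition of unity whose transition zones carry little strain.

\begin{lemma}\label{glue}
Let $\xi\in\Sym$, and let $\varphi_k\in C^\infty_c(Q;\R^N)$, extended by zero, satisfy $\sup_k\|\E\varphi_k\|_{L^1}<\infty$. Put $e_k:=\xi+\E\varphi_k$. For large $k$ there are bounded open sets $O_k$ and functions $\varphi_k'$ with $\varphi'_k-\varphi_k\in C_c^\infty(O_k;\R^N)$, such that $|O_k|\to0$, $|e_k|\le\sqrt k$ outside $O_k$, and $e'_k:=\xi+\E\varphi'_k$ satisfies
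\begin{equation}\label{glued}
\theta\int_{O_k}P(e'_k)\,dx\le\int_{O_k}f_k(e_k)\,dx+o(1).
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ from $\varphi_k$, $e_k$ and $O_k$, and write $u:=\xi x+\varphi$ and $\lambda:=\sqrt k>2|\xi|$. Fix $\ell\in\mathbb N$. The constants $C$ below depend on neither $k$ nor $\ell$.

Let $O$ be the set where the uncentred maximal function of $|e|$ exceeds $\lambda$. It is open and bounded, $\lambda|O|\le C$, and $|e|\le\lambda$ outside $O$. Take a Whitney family of balls $B^i=B(x_i,r_i)\subset O$ with the following properties:
\begin{itemize}
\item the concentric balls $\frac14B^i$ cover $O$, and each $3B^i$ meets $\R^N\setminus O$;
\item each $B^i$ meets at most $C$ of the others, and these have comparable radii.
\end{itemize}
Then
\begin{equation}\label{whit}
\int_{B^i}|e|\,dx\le C\lambda r_i^N,\qquad\lambda\sum_ir_i^N\le C.
\end{equation}
We keep finitely many balls, $i=1,\dots,I$, such that the $\frac14B^i$ cover the compact set $\{|e|\ge2\lambda\}$.

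Divide $\frac12B^i\setminus\frac14B^i$ into $\ell$ annuli of equal width, and select one, $S_i$, with $\int_{S_i}|e|\,dx\le C\lambda r_i^N/\ell$. Let $\psi_i$ be a smooth cut-off function, equal to $1$ on the ball enclosed by $S_i$ and to $0$ beyond $S_i$, with $|\nabla\psi_i|\le C\ell/r_i$. Put
\[
\phi_i:=\psi_i\prod_{j<i}(1-\psi_j)\quad(1\le i\le I),\qquad\phi_0:=\prod_{j\le I}(1-\psi_j).
\]
These functions add up to $1$, and $|\nabla\phi_i|\le C\ell/r_i$ for $i\ge1$. Outside $\bigcup_iS_i$ they take only the values $0$ and $1$, so by \eqref{whit}
\begin{equation}\label{thin}
\sum_{i\ge0}\int\phi_i(1-\phi_i)|e|\,dx\le C/\ell.
\end{equation}
Where $\phi_0>0$ we have $|e|<2\sqrt k$, and hence $P(e)=f_k(e)$ if $k$ is large.

We apply Lemma~\ref{local}, with $M=C\ell$, $\eta=\ell^{-2}$ and $R=k/\lambda=\sqrt k$, to the functions $u(x_i+r_i\,\cdot)/(\lambda r_i)$ and $\phi_i(x_i+r_i\,\cdot)$. This is possible once $k$ exceeds a threshold depending on $\ell$ but not on $i$. Scaling back with \eqref{scale}, we get smooth functions $v_i$ such that
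\begin{align*}
\int_{\frac12B^i}|v_i-u|\,dx&\le\eta\lambda r_i^{N+1},\\
\theta\int\phi_iP(\E v_i)\,dx&\le\int\phi_if_k(e)\,dx+\eta\lambda r_i^N,\\
\int\phi_i(1-\phi_i)|\E v_i|\,dx&\le\int\phi_i(1-\phi_i)|e|\,dx+\eta\lambda r_i^N.
\end{align*}
Set $v_0:=u$ and $\varphi':=\varphi+\sum_{i\ge1}\phi_i(v_i-u)$. Then
\[
e'=\sum_{i\ge0}\phi_i\E v_i+\sum_{i\ge1}\nabla\phi_i\odot(v_i-u).
\]
At each point all the $\phi_i$ except at most one satisfy $\phi_i\le\frac12$, and so $\phi_i\le2\phi_i(1-\phi_i)$. Since $P$ is non-negative, one-homogeneous and Lipschitz, it follows that
\[
P(e')\le\sum_{i\ge0}\phi_iP(\E v_i)+C\sum_{i\ge0}\phi_i(1-\phi_i)|\E v_i|+C\sum_{i\ge1}|\nabla\phi_i||v_i-u|.
\]
Integrating over $O$ and using \eqref{whit} and \eqref{thin}, we find
\[
\theta\int_OP(e')\,dx\le\int_Of_k(e)\,dx+\frac C\ell+C\ell\eta\le\int_Of_k(e)\,dx+\frac C\ell.
\]
It remains to let $\ell=\ell(k)$ tend to infinity slowly enough.
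\end{proof}

The next proposition is the key step. Lowering a density from $P$ to $H$ at sufficiently large strains has almost no effect on its envelope at bounded strains.

\begin{proposition}\label{stab}
Let $H\preceq P$, and let $W$ be an admissible density such that $W-P$ is bounded. Then
\[
SQ\min\{W,H+R\}\to SQW\quad\text{locally uniformly as }R\to+\infty.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: $\theta=1$ if $P-\delta|\cdot|$ is symmetric quasiconvex for some $\delta>0$.} Suppose that $\theta<1$, and let $\xi$ attain the minimum in \eqref{theta}. Since $V_*=P$ on $\Lambda$, we have $\xi\notin\Lambda$. Choose $\varphi_k\in C_c^\infty(Q;\R^N)$ with
\[
\int_Qf_k(\xi+\E\varphi_k)\,dx\to V_*(\xi)=\theta P(\xi).
\]
As $f_k\ge\alpha|\cdot|$, Lemma~\ref{glue} applies. Put $U_k:=Q\cup O_k$. On $Q\setminus O_k$ we have $f_k(e_k)=P(e_k)=P(e'_k)$, and on $O_k\setminus Q$ we have $e_k=\xi$. Thus \eqref{glued} and $|O_k|\to0$ give
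\begin{equation}\label{defect}
\theta\int_{U_k}\big(P(e_k')-P(\xi)\big)\,dx+(1-\theta)\int_{Q\setminus O_k}P(e'_k)\,dx\le o(1).
\end{equation}
On the other hand $\varphi'_k\in C_c^\infty(U_k;\R^N)$ and $|\xi|=1$, so the quasiconvexity of $P-\delta|\cdot|$ yields
\[
\int_{U_k}\big(P(e_k')-P(\xi)\big)\,dx\ge\delta\int_{U_k}(|e_k'|-1)\,dx=\delta\int_{U_k}(|e'_k|-\xi:e'_k)\,dx\ge0.
\]
Hence both terms on the left of \eqref{defect} tend to zero, and $\int_{U_k}|e_k'|\,dx$ is bounded.

The second term shows that $e'_k\to0$ in measure on $Q$. As for the first, with $\pi$ as in Lemma~\ref{weak} we have $|\pi\E\varphi_k'|^2=|\pi e'_k|^2\le2|e_k'|(|e'_k|-\xi:e'_k)$. By the Cauchy--Schwarz inequality, $\pi\E\varphi'_k\to0$ in $L^1(\R^N)$. Lemma~\ref{weak} then gives $e'_k\to\xi\neq0$ in measure, a contradiction.

\emph{Step 2: $\theta=1$ in general.} Apply Step 1 to $H+\delta|\cdot|\preceq P+\delta|\cdot|$. For this pair $f_R$ is replaced by $f_R+\delta|\cdot|\le(1+\delta/\alpha)f_R$. Hence $P\le(1+\delta/\alpha)V_*$, and we let $\delta\to0$.

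\emph{Step 3: conclusion.} Let $G_k:=\min\{W,H+k\}$, so that $|G_k-f_k|\le\sup|W-P|$. Fix $\xi$, choose $\varphi_k\in C_c^\infty(Q;\R^N)$ with $\int_QG_k(\xi+\E\varphi_k)\,dx\le SQG_k(\xi)+1/k$, and apply Lemma~\ref{glue}. Since $\theta=1$ and $|O_k|\to0$, \eqref{glued} implies
\[
\int_{O_k}W(e'_k)\,dx\le\int_{O_k}G_k(e_k)\,dx+o(1).
\]
Outside $O_k$ we have $W(e'_k)=W(e_k)=G_k(e_k)$ for large $k$. Therefore, with $U_k=Q\cup O_k$,
\[
|U_k|\,SQW(\xi)\le\int_{U_k}W(e'_k)\,dx\le SQG_k(\xi)+o(1).
\]
So the continuous functions $SQ\min\{W,H+R\}$ increase pointwise to $SQW$, and Dini's theorem concludes the proof.
\end{proof}

\begin{proposition}\label{build}
Let $P\in\cP$, and let $H^k\preceq P$, $k\ge1$, be a sequence with finitely many distinct terms. Given $R_1<R_2<\cdots$, put $t_k:=kR_k$ and
\begin{equation}\label{W}
W:=\min\Big\{P,\ \inf_{k\ge1}\max\{H^k+R_k,\ P-k^2R_k\}\Big\}.
\end{equation}
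Then $\min_kH^k\le W\le P$ and
\begin{equation}\label{dip}
W(t_k\xi)/t_k\le\max\{H^k(\xi)+1/k,\ P(\xi)-k\}.
\end{equation}
If each $R_k$ exceeds a threshold depending only on $k$, $P$, $H^1,\dots,H^k$ and $R_1,\dots,R_{k-1}$, then $W$ is admissible and $(SQW)^\infty=P$.
\end{proposition}
\begin{proof}
The bounds on $W$ and \eqref{dip} are immediate. Let $W^k$ be defined as in \eqref{W} using only the indices up to $k$, with $W^0=P$. Each $W^k$ is admissible, and
\[
P-k^2R_k\le W^k\le P,\qquad W^k\ge\min\{W^{k-1},H^k+R_k\}.
\]
We require $R_k\ge k$. For $k\ge2$ we also take $R_k$ so large that, by Proposition~\ref{stab},
\[
SQW^k(\xi)\ge SQW^{k-1}(\xi)-2^{-k}\quad\text{whenever }|\xi|\le(k-1)^3R_{k-1}.
\]
On each bounded set $W=W^k$ for large $k$. Hence $W$ is admissible and, since test functions have bounded strain, $SQW=\inf_kSQW^k$. Consequently
\[
SQW(\xi)\ge SQW^k(\xi)-1\ge P(\xi)-k^2R_k-1\quad\text{for }|\xi|\le k^3R_k,
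\]
where we used the quasiconvexity of $P$. Thus $SQW(t\xi)/t\to P(\xi)$ along $t=k^3R_k$ when $|\xi|=1$. As $SQW\le P$, we get $(SQW)^\infty=P$.
\end{proof}

Since only lower bounds are imposed on the $R_k$, the same sequence $(R_k)$ can serve for finitely many choices of $P$ and $(H^k)$.

\section{Proof of the Main Theorems}\label{proofs}

\subsection{The Range of the Surface Energy}

\begin{proof}[Proof of Theorem~\ref{main}]
$i)$ Let $W_q$ be given by Proposition~\ref{build} for $P_q$ and the constant sequence $H_q$, with the same $(R_k)$ for both phases. Then $(SQW_q)^\infty=P_q$. Since $H_q$ is symmetric quasiconvex, $SQW_q\ge H_q$. Together with \eqref{dip} this gives $SQW_q(t_k\xi)/t_k\to H_q(\xi)$ and $(SQW_q)_\infty=H_q$. By Lemma~\ref{comp}~$i)$ and $iii)$, $g=K[H]$.

$ii)$ If $(SQW_q)^\infty=P_q$, then Proposition~\ref{lower} and Lemma~\ref{comp} give $K[\uP]\le g\le K[P]$. Conversely, for $s\in(0,1]$ we have $(1-s)\uP_q+sP_q\preceq P_q$, by Proposition~\ref{lower}. So $\cG_P$ contains $K[(1-s)\uP+sP]$, by part $i)$. By Lemma~\ref{Kprop}~$i)$ these values include $K[P]$ and every number strictly between $K[\uP]$ and $K[P]$. If the $\uP_q$ vanish only at the origin, then $\uP_q\preceq P_q$ and $s=0$ is allowed as well.
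\end{proof}

One phase alone can be responsible for the failure of \eqref{gK}.

\begin{proposition}\label{safe}
Let $P_0\in\cP$ be convex and regular. Then \eqref{gK} holds for every admissible $W_0$ with $(SQW_0)^\infty=P_0$ and every convex admissible $W_1$ if and only if $\uP_0=P_0$.
\end{proposition}
\begin{proof}
If $\uP_0=P_0$, then $(SQW_0)_\infty=P_0$ by Proposition~\ref{lower}, and Remark~\ref{basis} applies.

Suppose instead that $\uP_0(\xi_0)<P_0(\xi_0)$, and put $H_0:=\frac12(\uP_0+P_0)\preceq P_0$. Let $\sigma\ne0$ be a subgradient of $P_0$ at $\xi_0$, and choose $A=z\odot\nu$ with $\sigma:A>0$. For small $\delta>0$ the convex function $P_1(\xi):=\max\{\sigma:\xi,\delta|\xi|\}$ satisfies $P_1\le P_0$ and $DP_1(A)=\sigma$. By Jensen's inequality and \eqref{mean},
\[
K[P_0,P_1](1,1,tz,\nu)\ge tP_1(A)\quad\text{for all }t>0.
\]
The function $G:=SQ\min\{H_0,P_1\}\in\cP$ satisfies $G\le P_1$ and $G(\xi_0)<\sigma:\xi_0$. So Lemma~\ref{tangent} forces $G(A)<P_1(A)$. By Lemma~\ref{Kprop}~$ii)$, $K[H_0,P_1](1,1,tz,\nu)<tP_1(A)$ for large $t$. Finally, Theorem~\ref{main}~$i)$ provides $W_0$ such that $g=K[H_0,P_1]$ with $W_1=P_1$.
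\end{proof}

\subsection{The Euclidean Norm}

In this subsection and the next we choose $\nu_1$ so that the plane $\Pi:=\operatorname{span}\{\nu_1,\nu\}$ contains $z$, as Remark~\ref{basis} permits. The lower bounds come from the following calibration.

\begin{lemma}\label{calib}
Let $\eta_1,\eta_2$ be an orthonormal basis of $\Pi$, let $S\in\Sym$ and $s_{q,i}\in\R$. For $\omega\in\{0,1\}^2$ put
\[
\sigma_q^\omega:=S+\sum_{i=1}^2\omega_is_{q,i}\,\eta_i\otimes\eta_i,\qquad\sigma_q:=\sigma_q^{(1,1)}.
\]
Assume that $|(\sigma_0-\sigma_1)z|\le2$, and that $\sigma_q^\omega:\xi\le H_q(\xi)$ for all $\xi$, $q$ and $\omega$. Then
\[
K[H](0,0,z,\nu)\ge\sigma_0z\cdot\nu.
\]
\end{lemma}
\begin{proof}
Let $(\chi,u)\in\mathcal A(0,0,z,\nu)$ and $w:=u-z/2$. Let $\tau_i$ be the truncation of $\R$ at the levels $\pm\frac12|z\cdot\eta_i|$, and define the $W^{1,1}$ vector fields
\[
X_q:=Sw+\sum_{i=1}^2s_{q,i}\,\tau_i(w\cdot\eta_i)\,\eta_i.
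\]
By the chain rule, at almost every point there is $\omega$ such that $\Div X_q=\sigma^\omega_q:\E u\le H_q(\E u)$. Also $|X_1-X_0|\le\frac12|(\sigma_0-\sigma_1)z|\le1$. Since $\chi$ has zero trace on $\{x\cdot\nu=\pm\frac12\}$, this gives
\[
\int_{T_\nu}\chi\Div(X_1-X_0)\,dx\ge-|D\chi|(T_\nu).
\]
On those two faces $X_0=\pm\frac12\sigma_0z$. Hence
\[
\int_{T_\nu}H_\chi(\E u)\,dx+|D\chi|(T_\nu)\ge\int_{T_\nu}\Div X_0\,dx=\sigma_0z\cdot\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}~$i)$]
Here $P_q=c_q|\cdot|$ is regular, and
\begin{equation}\label{uE}
\uP_q(\xi)=\max\{\sigma:\xi\ \mid\ \sigma\in\Lambda,\ |\sigma|\le c_q\}.
\end{equation}
At the identity matrix this equals $c_q$, so $\uP_q\ne P_q$. By Theorem~\ref{main}~$ii)$ it suffices to bound $K[\uP]$ from below and $K[P]$ from above by the stated values.

If $(a,b)\ne(0,0)$, the lower bound follows from $\uP_0\ge\uP_1$, Jensen's inequality and \eqref{mean}. The upper bound is given by a pair depending only on $x\cdot\nu$, whose strain is carried by phase $1$. Now let $a=b=0$, and denote the right-hand side of \eqref{zig} by $\Psi(\nu)$.

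Take coordinates in an orthonormal basis whose first vector is $z/|z|$ and whose first two vectors span $\Pi$. By \eqref{norms}, $|z\odot n|$ and $|n|$ are non-decreasing in the modulus of each coordinate of $n$. So \eqref{zig} has a minimiser $n$ each of whose coordinates lies between $0$ and the corresponding coordinate of $\nu$. Writing $n^1:=n$ and $n^0:=\nu-n$, we have
\begin{equation}\label{graph}
n^q\in\Pi,\qquad l_q:=n^q\cdot\nu\ge|n^q|^2,\qquad l_0+l_1=1.
\end{equation}

\emph{Lower bound.} Let $Z\subset\Pi$ be the filled ellipse with support function $v\mapsto|z\odot v|$, and let $D$ be the closed unit disc of $\Pi$. The boundary points of $Z$ are the gradients $\frac{z\odot v}{|z\odot v|}z$ of this function. Hence every point of $Z$ is of the form $\sigma z$, where $|\sigma|\le1$ and $\sigma$ is a multiple of $z\odot v$ for some $v\in\Pi$.

The infimal convolution of the support functions of two convex bodies containing $0$ in their interior is the support function of their intersection. By \eqref{graph}, therefore,
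\[
\Psi(\nu)=\max\{p\cdot\nu\ \mid\ p\in c_0Z\cap(c_1Z+2D)\}.
\]
So there are $\sigma_0,\sigma_1\in\Lambda$, vanishing on $\Pi^\perp$, with
\[
|\sigma_q|\le c_q,\qquad|(\sigma_0-\sigma_1)z|\le2,\qquad\sigma_0z\cdot\nu=\Psi(\nu).
\]
Let $\eta_1,\eta_2$ be an orthonormal basis of $\Pi$ which diagonalises $\sigma_0-\sigma_1$. In this basis the two matrices have the same off-diagonal part $S$, so they have the form required in Lemma~\ref{calib}.

If $\omega\ne(1,1)$, then $\sigma^\omega_q$ is obtained from $\sigma_q$ by deleting at least one diagonal entry. This does not increase the Euclidean norm. It also leaves a $2\times2$ matrix with non-positive determinant, which lies in $\Lambda$ by \eqref{spec}. By \eqref{uE}, $\sigma_q^\omega:\xi\le\uP_q(\xi)$ for every $\omega$. Lemma~\ref{calib} gives $K[\uP](0,0,z,\nu)\ge\Psi(\nu)$.

\emph{Upper bound.} If $n=0$ or $n=\nu$, a flat layer of phase $0$ or of phase $1$ has energy $\Psi(\nu)$. Otherwise $l_0,l_1>0$ by \eqref{graph}. Let $\gamma$ be a $1$-periodic sawtooth function with slope $-n^q\cdot\nu_1/l_q$ on an interval of length $l_q$, $q=0,1$. It exists because $(n^0+n^1)\cdot\nu_1=0$. Fix an integer $j>4\max|\gamma|$ and put
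\[
d(x):=x\cdot\nu-\gamma(j\,x\cdot\nu_1)/j.
\]
Then $\nabla d=n^q/l_q$ on a union $Y_q$ of slabs of total width $l_q$. For $\delta<\frac14$ let $u:=z\min\{1,\max\{0,d/\delta\}\}$, and let $\chi$ be the characteristic function of $Y_1\cap\{0<d<\delta\}$. The set $Y_q\cap\{0<d<\delta\}$ has volume $\delta l_q$, and there $\E u=z\odot n^q/(\delta l_q)$. The energy of $(\chi,u)$ is therefore
\[
c_0|z\odot n^0|+c_1|z\odot n^1|+2|n^1|+2j\delta.
\]
Letting $\delta\to0$ gives $K[P](0,0,z,\nu)\le\Psi(\nu)$.
\end{proof}

\begin{remark}\label{flat}
The function $\Psi$ is the infimal convolution of the norms $\Psi_0(v)=c_0|z\odot v|$ and $\Psi_1(v)=c_1|z\odot v|+2|v|$, which are the costs of the two flat layers. By \eqref{norms}, $\Psi=\Psi_0$ if $(c_0-c_1)|z|\le2$, and $\Psi=\Psi_1$ if $(c_0-c_1)|z|\ge2\sqrt2$.

Between these thresholds there is a unit vector $\nu$, neither parallel nor orthogonal to $z$, at which $\Psi_0=\Psi_1$ and $D\Psi_0\ne D\Psi_1$. If $\Psi(\nu)=\Psi_0(\nu)$, a subgradient of $\Psi$ at $\nu$ would equal both gradients. Hence $\Psi<\min\{\Psi_0,\Psi_1\}$ near $\nu$, and no one-dimensional profile is optimal there.
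\end{remark}

\subsection{The Nuclear Norm}

\begin{lemma}\label{HJ}
Let $J$ be the orthogonal projection of $\R^N$ onto a two-dimensional subspace. The seminorm
\[
H^J(\xi):=\min_{t\in\R}|\xi-tJ|_*
\]
coincides with $|\cdot|_*$ on $\Lambda$. Hence $H^{J,s}:=(1-s)H^J+s|\cdot|_*\preceq|\cdot|_*$ for $s\in(0,1]$.
\end{lemma}
\begin{proof}
Write $A\in\Lambda$ as in \eqref{spec}. Let $\Gamma$ be the projection onto $\{\eta_+,\eta_-\}^\perp$, and put $j_\pm:=J\eta_\pm\cdot\eta_\pm\in[0,1]$. Then $J:\Gamma=2-j_+-j_-\ge|j_+-j_-|$. So there is $\mu\in[-1,1]$ for which
\[
\sigma:=\eta_+\otimes\eta_+-\eta_-\otimes\eta_-+\mu\Gamma
\]
satisfies $\sigma:J=0$. Since $\sigma$ has operator norm $1$, we get $|A-tJ|_*\ge\sigma:A=|A|_*$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}~$ii)$]
We first compute $K[P]$. Write $z\odot\nu$ as in \eqref{spec}, with $\eta_\pm\in\Pi$. Apply Lemma~\ref{calib} with $S=0$ and
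\[
\sigma_q=c_q'(\eta_+\otimes\eta_+-\eta_-\otimes\eta_-),\qquad c_1':=c_1,\quad c_0':=\min\{c_0,\ c_1+2/|z|\}.
\]
This gives $K[P](0,0,z,\nu)\ge c_0'|z|=\min\{c_0|z|,c_1|z|+2\}$. The two flat layers give the opposite inequality.

Now let $J$ be the projection onto $\Pi$. We claim that
\begin{equation}\label{holes}
K[c_0H^J,c_1H^J](0,0,z,\nu)=c_1|z|.
\end{equation}
The inequality $\ge$ follows from Jensen's inequality, \eqref{mean} and Lemma~\ref{HJ}. For the other one, identify $\Pi$ with $\mathbb C$ through $\zeta=x\cdot\nu_1+i\,x\cdot\nu$. If $u$ takes values in $\Pi$ and depends only on $\zeta$, then $\E u-(\operatorname{Re}\partial u)J$ vanishes on $\Pi^\perp$ and has eigenvalues $\pm|\bar\partial u|$ on $\Pi$. Thus $H^J(\E u)\le2|\bar\partial u|$.

The $1$-periodic function
\[
w(\zeta):=\frac z{1-e^{2\pi i\zeta}}
\]
satisfies $\bar\partial w=\frac{iz}2\sum_{k\in\mathbb Z}\delta_k$. It tends exponentially fast to $z$ as $\operatorname{Im}\zeta\to+\infty$, and to $0$ as $\operatorname{Im}\zeta\to-\infty$. Convolve $w$ with a non-negative radial mollifier supported in the disc of radius $r<\frac12$. The result $w_r$ equals $w$ outside the discs $\{|\zeta-k|<r\}$, and the integral of $2|\bar\partial w_r|$ over each disc is $|z|$.

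For a large integer $j$, join $w_r$ to its two limits by a cut-off in the region $j/4<|\operatorname{Im}\zeta|<j/2$, and call the result $w_{r,j}$. Let $u(x):=w_{r,j}(j\zeta)$, and let $\chi(x)=1$ exactly when $j\zeta$ lies in one of the discs. Then $(\chi,u)\in\mathcal A(0,0,z,\nu)$. Phase $1$ consists of $j$ cylinders of radius $r/j$, so the energy is at most $c_1|z|+2\pi r+o(1)$ as $j\to\infty$. Letting $r\to0$ proves \eqref{holes}.

For $s\in(0,1]$ let $W$ be given by Proposition~\ref{build} for $|\cdot|_*$ and the constant sequence $H^{J,s}$. As in the proof of Theorem~\ref{main}~$i)$, the densities $W_q=c_qW$ satisfy $(SQW_q)^\infty=P_q$ and $g=K[c_0H^{J,s},c_1H^{J,s}]$. By Lemma~\ref{Kprop}~$i)$ and \eqref{holes}, these values cover the stated interval.

Finally let $N=2$, and let $\lambda_1,\lambda_2$ be the eigenvalues of $\xi$. The points of $\Lambda$ where $|\cdot|_*$ is differentiable are those with negative determinant, and the gradients there are the reflections. Hence $\uP_q(\xi)=c_q|\lambda_1-\lambda_2|=c_qH^J(\xi)$. The last assertion follows from Theorem~\ref{main}~$ii)$ and \eqref{holes}.
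\end{proof}

\subsection{Phases which Soften at Different Strains}

\begin{proof}[Proof of Theorem~\ref{step}]
Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis. Let $J_0$ and $J_1$ be the projections onto $\operatorname{span}\{\mathbf e_1,\mathbf e_3\}$ and $\operatorname{span}\{\mathbf e_2,\mathbf e_3\}$. Fix $0<s<\min\{1,\eta/2\}$, and put $P:=|\cdot|_*$ and $H_q:=H^{J_q,s}\preceq P$. We define four densities by \eqref{W}, using the sequences
\[
\begin{array}{c|cccc}
&W_0&W_1&\widetilde W_1&W\\\hline
H^k,\ k\text{ even}&H_0&P&H_1&H_0\\
H^k,\ k\text{ odd}&P&H_1&P&H_1
\end{array}
\]
and a single sequence $(R_k)$ which is suitable for all four. By Proposition~\ref{build}, their envelopes all have upper recession function $P$. By \eqref{dip}, and since the $H_q$ are symmetric quasiconvex,
\[
(SQW_0)_\infty=H_0,\qquad(SQW_1)_\infty=(SQ\widetilde W_1)_\infty=H_1.
\]

An index with $H^k=P$ has no effect in \eqref{W}, so $\min\{W_0,W_1\}=W$. Lemma~\ref{comp}~$ii)$ then gives
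\begin{equation}\label{out}
g(0,0,z,\nu)\ge P(z\odot\nu)=|z|\quad\text{for all }z,\nu.
\end{equation}
For the pair $(W_0,\widetilde W_1)$ we apply Lemma~\ref{comp}~$iii)$ along the sequence $(t_{2k})$, and obtain $\widetilde g\le K[H_0,H_1]$.

Take $\nu=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $z_0=\sqrt2(\mathbf e_1-\mathbf e_2)$, so that $|z_0|=2$ and $z_0\odot\nu=J_0-J_1$. Let $G:=SQ\min\{H_0,H_1\}$, and let $L\le G$ be the linear function given by Theorem~\ref{thKK} at $z_0\odot\nu$. Then
\[
G(z_0\odot\nu)=L(J_0)+L(-J_1)\le H_0(J_0)+H_1(-J_1)=4s.
\]
By Lemma~\ref{Kprop}~$ii)$ and \eqref{out},
\[
\limsup_{t\to+\infty}\frac{\widetilde g(0,0,tz_0,\nu)}{g(0,0,tz_0,\nu)}\le2s<\eta,
\]
so the claim holds with $z=tz_0$ and $t$ large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

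\bibitem{AA} A. Arroyo-Rabasa and A. Aussedat, Quantified rigidity of $\mathcal A$-free Young measure concentrations, arXiv:2606.16762.

\bibitem{BFT} A. C. Barroso, I. Fonseca and R. Toader, A relaxation theorem in the space of functions of bounded deformation, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 29 (2000), 19--49.

\bibitem{BMZ} A. C. Barroso, J. Matias and E. Zappale, Relaxation for an optimal design problem in $BD(\Omega)$, arXiv:2111.06287.

\bibitem{CZ} G. Carita and E. Zappale, Relaxation for an optimal design problem with linear growth and perimeter penalization, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 145 (2015), 223--268.

\bibitem{CFVG} M. Caroccia, M. Focardi and N. Van Goethem, On the integral representation of variational functionals on $BD$, \emph{SIAM J. Math. Anal.} 52 (2020), 4022--4067.

\bibitem{DOT} G. Dal Maso, G. Orlando and R. Toader, Lower semicontinuity of a class of integral functionals on the space of functions of bounded deformation, \emph{Adv. Calc. Var.} 10 (2017), 183--207.

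\bibitem{DPR} G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, \emph{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{FM} I. Fonseca and S. M\"uller, Relaxation of quasiconvex functionals in $BV(\Omega,\R^p)$ for integrands $f(x,u,\nabla u)$, \emph{Arch. Ration. Mech. Anal.} 123 (1993), 1--49.

\bibitem{FPS} M. Friedrich, M. Perugini and F. Solombrino, Lower semicontinuity for functionals defined on piecewise rigid functions and on $GSBD$, \emph{J. Funct. Anal.} 280 (2021), 108929.

\bibitem{GR} L. Gennaioli and F. Rindler, Concentration phenomena and the Vanishing Mass Conjecture, arXiv:2608.20899.

\bibitem{KK} B. Kirchheim and J. Kristensen, On rank one convex functions that are homogeneous of degree one, \emph{Arch. Ration. Mech. Anal.} 221 (2016), 527--558.

\bibitem{M} S. M\"uller, On quasiconvex functions which are homogeneous of degree 1, \emph{Indiana Univ. Math. J.} 41 (1992), 295--301.

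\bibitem{R} F. Rindler, Lower semicontinuity for integral functionals in the space of functions of bounded deformation via rigidity and Young measures, \emph{Arch. Ration. Mech. Anal.} 202 (2011), 63--113.

\bibitem{S} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{T} R. Temam, \emph{Probl\`emes math\'ematiques en plasticit\'e}, Gauthier-Villars, 1983.

\end{thebibliography}

\end{document}
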